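\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\bc{\mathbf{c}}
\def\be{\mathbf{e}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}
\def\bZ{\mathbf{Z}}
\def\bzero{\mathbf{0}}
\def\bzeta{\boldsymbol{\zeta}}
\def\btheta{\boldsymbol{\theta}}
\def\B{\mathbb{B}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Sph{\mathbb{S}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cS{\mathcal{S}}
\def\ve{\varepsilon}
\def\se{\sigma_{\varepsilon}}
\DeclareMathOperator{\sgn}{sgn}

\title{Generalization of two-layer ReLU networks at every width:\\ An elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

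\begin{abstract}
Wang and Lin bounded the prediction error of two-layer ReLU networks with scaled variation
regularization at every network width. Their proof treats narrow and wide networks by different
empirical process arguments and imports its approximation rate from geometric discrepancy theory. We
give a short, self-contained proof that treats all widths together. The approximation rate is obtained,
for an arbitrary design distribution, by deleting neurons one at a time along linear dependencies. The
statistical analysis reduces to one inequality, which follows from a Gaussian moment generating function
and a union bound over a finite set. The estimator, the assumptions, and the rates, including their
logarithmic factors, are unchanged.
\end{abstract}

\section{Introduction}
Neural networks often predict well when they have many more parameters than there are observations, and
their test error may fall a second time as they grow \citep{belkin}. A theory of this behavior has to
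follow one estimator through the whole range of network sizes. \citet{wanglin} provided such a theory for
two-layer networks. They considered the regression model
\begin{equation}\label{eq:model}
y_i=f^*(\bx_i)+\ve_i,\quad i=1,\dots,n,
\end{equation}
with $\bx_i\in\R^d$ and noise variance $\se^2$, and fitted a ReLU network of width $m$ by least squares
with a \emph{scaled variation} penalty. Their main result (their Theorem 5) bounds the prediction error
by a multiple of
\begin{equation}\label{eq:bound}
\|f^*\|_{\cS}^2\,m^{-(d+3)/d}+(\se^2+\|f^*\|_{\cS}^2)
\min\biggl(\sqrt{\frac{d\log n}{n}},\frac{md\log n}{n}\biggr),
\end{equation}
where $\|f^*\|_{\cS}$ measures the size of $f^*$ as a network of infinite width.

The three rates in \eqref{eq:bound} come from three separate arguments. The first is quoted from the
theory of zonoid approximation. The second uses a group lasso reformulation, a count of the cells of a
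hyperplane arrangement, Rademacher complexities, and Talagrand's inequality. The third uses metric
entropy, Gaussian concentration, a localized maximal inequality, Talagrand's inequality again, and
peeling. This raises two questions:
\begin{itemize}
\item Can the approximation rate be proved directly, for every design distribution and without losing a
logarithm?
\item Can one argument give both estimation rates?
\end{itemize}

We answer both affirmatively, and so obtain an elementary proof of \eqref{eq:bound}
(Theorem~\ref{thm:main}). For the first question, the point is that regression needs approximation only
in a Hilbert norm. Among $N$ neurons we find $d+3$ that have small coefficients, point in nearly the same
direction, and are active on nearly the same inputs. A linear dependency among them lets us delete one at
a squared cost of order $N^{-2-3/d}$. In a Hilbert space, a choice of sign makes the \emph{squared} costs
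add, and summing over $N>m$ gives $m^{-(d+3)/d}$.

For the second question, we put the noise term, the empirical norm, and the population norm into a single
quadratic functional. Replacing a network by an average of $N$ randomly drawn neurons lowers this
functional by at most $2/N$ in expectation. A network of width $m$ yields at most $\min(m,N)$ distinct
neurons in this way, and that minimum is the one in \eqref{eq:bound}.

\subsection{Related work}
The uniform approximation rate $m^{-(d+3)/(2d)}$ was derived by \citet{bach} from a theorem of
\citet{matousek}. That theorem has an extra logarithmic factor when $d=2,3$, which was removed by
\citet{siegel}. These proofs rest on geometric discrepancy theory. Approximation in integral norms with
respect to Lebesgue measure has been studied by \citet{siegelxu} and, for weighted classes, by
\citet{yangshi}; here we need arbitrary measures, including empirical ones. Our
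Theorem~\ref{thm:approx} is weaker than Siegel's uniform bound, and what we contribute is its short
proof. That proof borrows several ideas. Matching linear moments within small groups of directions goes
back to \citet{bourgain}. Successive reduction of the support is the scheme of Matou\v{s}ek and Siegel.
From Siegel we also take the restriction to atoms of small weight, and the device of mixing in a uniform
measure to control Euclidean distances. Lemma~\ref{lem:cluster} is a continuous version of the
vertex-counting argument of \citet{chazelle}; see \citet{haussler} for the general packing theorem.

On the statistical side, the closest method is that of \citet{huang} and \citet{klusowski}. They analyzed
$\ell_1$-penalized least squares by reducing it to a countable class through Maurey's sampling argument
\citep{pisier,barron}, and we use the same reduction. Subtracting a quadratic term in place of localizing
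is the idea behind shifted empirical processes \citep{wegkamp,lecue} and offset complexities
\citep{liang,kanade}. Proposition~\ref{prop:offset} combines these two ideas. The rescaling by which we
apply it is the usual one for star-shaped classes \citep[Chapter 13]{wainwright}.

For sufficiently wide networks, \citet{yangzhou} obtained the faster rate $n^{-(d+3)/(2d+3)}\log n$ with
a smaller penalty and a truncated estimator. \citet{li} extended this to powers of the ReLU and
sub-Gaussian noise. Both works use localized complexity bounds and quote the uniform approximation
theorem. Their results indicate that the plateau in \eqref{eq:bound} belongs to this bound and this
tuning, and is not a limit on what wide networks can achieve.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes the setting and states the approximation result. Section~\ref{sec:method}
defines the estimator and states the one probabilistic inequality that we need. Section~\ref{sec:main}
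gives the prediction bounds, and Section~\ref{sec:disc} comments on the argument. All proofs are in the
Appendix. The proof of the main theorem consists of Appendices~\ref{app:approx}--\ref{app:main} and
invokes none of the results just discussed.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\B^d$ for the Euclidean unit ball of $\R^d$, $\Sph^d$ for the unit sphere of $\R^{d+1}$, and
$I(\cdot)$ for an indicator. The norm and inner product of $L_2(Q)$ are $\|\cdot\|_Q$ and
$\langle\cdot,\cdot\rangle_Q$. For the design distribution $\mu$ and the empirical distribution $\mu_n$ of
the $\bx_i$, the norms are abbreviated to $\|f\|_2$ and $\|f\|_n$. For $\xi\in\R^n$, put
$\langle\xi,f\rangle_n=n^{-1}\sum_i\xi_if(\bx_i)$. The symbol $C_d$ denotes a constant that depends only
on $d$ and may change between occurrences. Throughout, $n\ge\max(3,d\log n)$ and
\[
\gamma=m^{-(d+3)/d},\qquad q=\sqrt{\frac{d\log n}{n}},\qquad r=\min(q,mq^2).
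\]
In particular, $1/n\le r\le q\le1$.

\subsection{Networks and target functions}
Let $\sigma(z)=\max(z,0)$, and for $\bw=(\bv^T,b)^T\in\R^{d+1}$ let
$\phi_{\bw}(\bx)=\sigma(\bv^T\bx+b)$. A network with parameters $\btheta=(a_k,\bw_k)_{k\le m}$ and its
scaled variation are
\[
g(\cdot;\btheta)=\sum_{k=1}^ma_k\phi_{\bw_k},\qquad\nu(\btheta)=\sum_{k=1}^m|a_k|\|\bw_k\|_2.
\]
By homogeneity we may always take $\bw_k\in\Sph^d$, so that $\nu(\btheta)=\sum_k|a_k|$. Let $\cF(m,R)$ be
the set of functions on $\B^d$ given by networks of width at most $m$ with $\nu(\btheta)\le R$, and let
$\cF(\infty,R)=\bigcup_m\cF(m,R)$. These functions are bounded by $\sqrt2R$.

The target class $\cG$ of \citet{wanglin} consists of the functions
\begin{equation}\label{eq:target}
f(\bx)=\int_{\R^{d+1}}\bigl(\sigma(\bv^T\bx+b)-\sigma(b)\bigr)\,d\alpha(\bw),
\end{equation}
where $\alpha$ is a signed measure with $\int\|\bv\|_2\,d|\alpha|<\infty$. We let $\|f\|_{\cS}$ be the
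infimum of this integral over the measures that represent $f$. Our upper bounds then hold a fortiori for
any particular representing measure. Formula \eqref{eq:target} fixes the additive constant by
$f(\bzero)=0$. If a constant $c$ is added, the same proofs apply with $\|f\|_{\cS}+|c|$ in place of
$\|f\|_{\cS}$.

\subsection{Assumptions}
The conditions on model \eqref{eq:model} are those of \citet{wanglin}:
\begin{itemize}
\item[(C1)] $f^*\in\cG$ and $S\equiv\|f^*\|_{\cS}\le M$;
\item[(C2)] the $\bx_i$ are independent draws from a distribution $\mu$ on $\B^d$;
\item[(C3)] the $\ve_i$ are independent $N(0,\se^2)$ variables with $\se>0$, independent of the design.
\end{itemize}

\subsection{Approximation by pruning}
Any network can be pruned to width $m$ without increasing its scaled variation.

\begin{theorem}\label{thm:approx}
Let $Q$ be a probability measure on $\B^d$ and let $g\in\cF(\infty,R)$. For every $m\ge1$ there is
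$\widetilde g\in\cF(m,R)$ such that $\|\widetilde g-g\|_Q^2\le C_dR^2m^{-(d+3)/d}$.
\end{theorem}

To apply this to the target, we use its variation with respect to the neurons, in the sense of
\citet{klusowski}:
\[
V=\inf\{R\ge0:f^*\text{ lies in the $L_2(\mu)$-closure of }\cF(\infty,R)\}.
\]

\begin{proposition}\label{prop:target}
Under Conditions (C1) and (C2), $V\le3S$. Moreover, almost surely there is a network $g^*\in\cF(m,V)$,
depending on the design, such that
\begin{equation}\label{eq:gstar}
A\equiv\|g^*-f^*\|_2^2+\|g^*-f^*\|_n^2\le C_dS^2\gamma.
\end{equation}
\end{proposition}

\section{Methodology and an offset inequality}\label{sec:method}

\subsection{Regularized estimation}
For $\lambda>0$, let $\widehat\btheta$ be any global minimizer over networks of width $m$ of
\begin{equation}\label{eq:opt}
J_n(\btheta;\lambda)=\frac1{2n}\sum_{i=1}^n\bigl(y_i-g(\bx_i;\btheta)\bigr)^2+\lambda\nu(\btheta).
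\end{equation}
A minimizer exists because, with $\bw_k\in\Sph^d$, the objective is continuous and is coercive in the
$a_k$. We write $\widehat g=g(\cdot;\widehat\btheta)$ and $\widehat\nu=\nu(\widehat\btheta)$. The
estimator is neither constrained nor truncated.

\subsection{One inequality for all widths}
Let $\xi_i=\ve_i/\se$ and define
\[
W(g)=4\langle\xi,g\rangle_n+\tfrac14\|g\|_2^2-\|g\|_n^2.
\]

\begin{proposition}\label{prop:offset}
Under Conditions (C2) and (C3), with probability at least $1-2/n$ we have $W(g)\le300r$ for all
$g\in\cF(2m,1)$.
\end{proposition}

This inequality does two jobs. Dropping the population norm bounds the correlation of $g$ with the noise.
Averaging over $g$ and $-g$ cancels the noise and bounds the population norm by the empirical norm.

\section{Main results}\label{sec:main}

\subsection{Prediction bounds}
We first give a bound that holds for every width and every sufficiently large penalty.

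\begin{theorem}\label{thm:oracle}
Under Conditions (C1)--(C3), let $m\ge1$ and $\lambda\ge150\se r$. With probability at least $1-2/n$,
every minimizer of \eqref{eq:opt} satisfies
\begin{equation}\label{eq:oracle}
\|\widehat g-f^*\|_2^2\le C_d\biggl\{S^2\gamma+\biggl(\se^2+S^2+\frac{S^4\gamma^2}{\lambda^2}\biggr)r\biggr\}
+64\lambda(V-\widehat\nu).
\end{equation}
\end{theorem}

Inserting the tuning rule of \citet{wanglin} gives their Theorem 5. Fix any constant $K\ge150$ and put
\[
\lambda_1=K\se\sqrt{\frac{d\log n}{n}},\qquad
\lambda_2=K\se\max\biggl(m^{-(d+3)/d},\frac{md\log n}{n}\biggr).
\]

\begin{theorem}\label{thm:main}
Under Conditions (C1)--(C3), let $\lambda=\min(\lambda_1,\lambda_2)$. There is an $n_0$, not depending on
$m$, such that for all $n\ge n_0$ and $m\ge1$, with probability at least $1-2/n$, every minimizer of
\eqref{eq:opt} satisfies
\begin{equation}\label{eq:main}
\|\widehat g-f^*\|_2^2\le C\biggl\{\|f^*\|_{\cS}^2\,m^{-(d+3)/d}+(\se^2+\|f^*\|_{\cS}^2)
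\min\biggl(\sqrt{\frac{d\log n}{n}},\frac{md\log n}{n}\biggr)\biggr\},
\end{equation}
where $C=C_dK(1+M^2/\se^2)$. The restriction $n\ge n_0$ can be dropped if
$\se\|f^*\|_{\cS}\,m^{-(d+3)/d}$ is added inside the braces.
\end{theorem}

As in the original statement, $C$ depends only on $d$, $M$, and $\se$ once $K$ is fixed. The tuning does
not require knowledge of $M$. The theorem includes the very narrow networks for which
$\lambda_1<\lambda_2$ because $\gamma$ is large. This case needs attention when the two regimes are
treated separately: Theorem 3 of \citet{wanglin} uses $\lambda_1$ but requires a minimum width, while
their Theorem 4 uses $\lambda_2$.

\subsection{Uniformity of the constants}
Wang and Lin state their theorem for sufficiently large $n$, without specifying the threshold. Our $n_0$
depends on $f^*$ and $\mu$, as well as on $d$, $\se$, and $K$. By the last assertion of
Theorem~\ref{thm:main}, no threshold is needed if $C$ is multiplied by $1+\se/S$. A dependence on the
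signal-to-noise ratio also enters the proof of their Theorem 4. The next result shows that some such
dependence is unavoidable: $C$ and $n_0$ cannot both be chosen independently of $(f^*,\mu)$. It plays no
part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:example}
Fix $d$ and any $M,\se,K>0$, and let $\lambda=\min(\lambda_1,\lambda_2)$. There are widths, design
distributions, and targets, depending on $n$ and satisfying (C1)--(C3) for large $n$, such that the ratio
of $\|\widehat g-f^*\|_2^2$ to \eqref{eq:bound} tends to infinity in probability.
\end{proposition}

\section{Discussion}\label{sec:disc}
The proof shows which features of the problem are responsible for \eqref{eq:bound}.

\paragraph{Complexity control.} The estimation term stops growing with $m$ because about $1/q$ sampled
neurons reproduce a network of unit scaled variation to the required accuracy. The geometry of the
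minimizers, such as the collinearity of neurons within a cone, is not needed. Optimality of
$\widehat\btheta$ is used once, in a comparison with $g^*$.

\paragraph{Role of the activation.} Proposition~\ref{prop:offset} uses only that the normalized neurons
are bounded and Lipschitz in their parameters. Piecewise linearity matters for the approximation
exponent. In the squared cost $N^{-2-3/d}$ of a deletion, $N^{-2}$ comes from the size of the
coefficients, $N^{-2/d}$ from the closeness of the directions, and $N^{-1/d}$ from the probability that
the activation patterns differ.

\medskip
Our subject has been the main theorem of \citet{wanglin}. We have not revisited their bounds in
expectation or their lower bounds. The sign choice in the pruning step relies on an inner product, so it
does not give the uniform approximation theorem.

\appendix

\section{Proofs for Section \ref{sec:prelim}}\label{app:approx}
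Say that $\bz\in\R^{d+1}$ \emph{separates} $\bu,\bw\in\Sph^d$ if $I(\bu^T\bz>0)\ne I(\bw^T\bz>0)$.

\begin{lemma}\label{lem:cluster}
Let $P$ be a distribution on $\R^{d+1}$ with a density, and let $\rho(\bu,\bw)$ be the probability that
$\bz\sim P$ separates $\bu$ and $\bw$. For any $\bw_1,\dots,\bw_L\in\Sph^d$ and $0<\delta\le1$, there is
$\bu\in\Sph^d$ such that $\rho(\bu,\bw_j)\le d\delta$ for at least $L\delta^d/2$ indices $j$.
\end{lemma}

\begin{proof}
Draw $\bz_1,\dots,\bz_d$ independently from $P$. Almost surely, exactly two unit vectors $\pm\bu$ are
orthogonal to all of them. It suffices to show that each fixed $\bw\in\Sph^d$ is within $\rho$-distance
$d\delta$ of $\{\bu,-\bu\}$ with probability at least $\delta^d$. Indeed, for some realization this then
holds for at least $L\delta^d$ of the $\bw_j$, and one of the two signs serves at least half of those.

We walk from $\bu_0=\bw$ to $\pm\bu$ in $d$ steps. Suppose that $\bu_{k-1}$ is a unit vector determined by,
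and orthogonal to, $\bz_1,\dots,\bz_{k-1}$. Since $k\le d$, Gram--Schmidt supplies a unit vector $\be$
orthogonal to $\bz_1,\dots,\bz_{k-1}$ and $\bu_{k-1}$. Consider the half circle
$\bu(t)=\bu_{k-1}\cos t+\be\sin t$, $0\le t\le\pi$. For $P$-almost every $\bz$, the function $\bu(t)^T\bz$
has exactly one zero $T(\bz)$, and changes sign there. Hyperplanes are $P$-null, so $T$ has a continuous
distribution function $F$, and $\rho(\bu_{k-1},\bu(t))=F(t)$. Set $\bu_k=\bu(T(\bz_k))$. Then $\bu_k$ is
orthogonal to $\bz_1,\dots,\bz_k$, and the step length $\rho(\bu_{k-1},\bu_k)=F(T(\bz_k))$ is uniform on
$[0,1]$ given $\bz_1,\dots,\bz_{k-1}$. Hence all $d$ steps have length at most $\delta$ with probability
$\delta^d$. Since $\bu_d=\pm\bu$ and $\rho$ satisfies the triangle inequality, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
If $m<4(d+3)$, take $\widetilde g=0$. Otherwise, start from $g$ and repeat the following step until at
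most $m$ neurons remain. Let the current network be $g'=\sum_{j=1}^Na_j\phi_{\bw_j}$, where $N>m$,
$a_j\ne0$, $\bw_j\in\Sph^d$, and $\sum_j|a_j|\le R$.

\emph{Choosing a cluster.} Put $\delta=\{4(d+3)/N\}^{1/d}\le1$. Let $\bx\sim Q$, let $\bzeta$ be
independent and uniform on $\B^{d+1}$, and set $\bZ=(\bx^T,1)^T+\delta^{3/2}\bzeta$. Then $\bZ$ has a
density and $\|\bZ\|_2\le3$. By rotational invariance, $\bzeta$ separates two unit vectors with
probability equal to their angle divided by $\pi$, and the angle is at least their Euclidean distance. At
least $N/2$ neurons have $|a_j|\le2R/N$. Apply Lemma~\ref{lem:cluster} to these, with $P$ the equal mixture
of the laws of $\bzeta$ and $\bZ$. We obtain $\bu\in\Sph^d$ and a set $J$ of $d+3$ indices such that, for
$j\in J$,
\begin{equation}\label{eq:cluster}
|a_j|\le2R/N,\qquad\|\bw_j-\bu\|_2\le2\pi d\delta,\qquad
\Pr(\bZ\text{ separates }\bu,\bw_j)\le2d\delta.
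\end{equation}

\emph{Deleting a neuron.} The $d+2$ linear equations
\begin{equation}\label{eq:dependency}
\sum_{j\in J}c_j\bw_j=\bzero,\qquad\sum_{j\in J}\sgn(a_j)c_j=0
\end{equation}
have a solution $\bc\ne\bzero$. Let $h=\sum_{j\in J}c_j\phi_{\bw_j}$, and choose the sign of $\bc$ so that
$\langle g'-g,h\rangle_Q\le0$. By the second equation, $a_jc_j<0$ for some $j$. We can therefore scale $\bc$
by a positive factor so that $\min_{j\in J}c_j/a_j=-1$. Then at least one $a_j+c_j$ vanishes and none has
the sign opposite to $a_j$. The second equation now gives $\sum_J|a_j+c_j|=\sum_J|a_j|$. Thus
$g'+h\in\cF(N-1,R)$, and $\|\bc\|_1\le2\sum_J|a_j|\le4(d+3)R/N$.

\emph{Bounding the cost.} By the first equation in \eqref{eq:dependency},
\[
H(\bz)\equiv\sum_{j\in J}c_j\sigma(\bw_j^T\bz)
=\sum_{j\in J}c_j\,\bw_j^T\bz\,\{I(\bw_j^T\bz>0)-I(\bu^T\bz>0)\}.
\]
The $j$th term on the right vanishes unless $\bz$ separates $\bu$ and $\bw_j$, in which case
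$|\bw_j^T\bz|\le|(\bw_j-\bu)^T\bz|$. Also $|h(\bx)-H(\bZ)|\le\delta^{3/2}\|\bc\|_1$, since $\sigma$ is
1-Lipschitz. By \eqref{eq:cluster} and the triangle inequality,
\[
\|h\|_Q\le\bigl(\delta^{3/2}+6\pi d\delta\sqrt{2d\delta}\bigr)\|\bc\|_1\le C_dRN^{-1-3/(2d)}.
\]
Our choice of sign therefore gives $\|g'+h-g\|_Q^2\le\|g'-g\|_Q^2+C_dR^2N^{-2-3/d}$.

Each value $N>m$ occurs at most once, so the final network satisfies
\[
\|\widetilde g-g\|_Q^2\le C_dR^2\sum_{N>m}N^{-2-3/d}\le C_dR^2m^{-1-3/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:target}]
Assume $f^*\ne0$, since otherwise $g^*=0$ will do. Let $\alpha$ represent $f^*$, and put
$s=\int\|\bv\|_2\,d|\alpha|$. For $\bv\ne\bzero$, the function
$\psi_{\bw}=(\phi_{\bw}-\sigma(b))/\|\bv\|_2$ is bounded by 1 on $\B^d$. It does not change on $\B^d$ when
$b$ is clipped to $[-\|\bv\|_2,\|\bv\|_2]$. A constant is a multiple of a neuron, so
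$\psi_{\bw}\in\cF(2,\sqrt2+1)$. Now $f^*=s\,\E(\pm\psi_{\bw})$, where $\bw$ has law
$\|\bv\|_2\,d|\alpha|/s$ and the sign is that of $\alpha$. The average of $k$ independent copies of
$\pm s\psi_{\bw}$ lies in $\cF(\infty,3s)$ and has mean squared $L_2(\mu)$-error at most $s^2/k$. Hence
$V\le3s$, and so $V\le3S$.

The infimum defining $V$ is attained, as one sees by multiplying approximants in $\cF(\infty,R)$ by $V/R$
and letting $R\downarrow V$. So some sequence in $\cF(\infty,V)$ converges to $f^*$ in $L_2(\mu)$. A
subsequence converges $\mu$-almost everywhere, and hence almost surely at $\bx_1,\dots,\bx_n$. Apply
Theorem~\ref{thm:approx} with $Q=(\mu+\mu_n)/2$ to a sufficiently late term of this subsequence.
\end{proof}

\section{Proof for Section \ref{sec:method}}\label{app:offset}

\begin{proof}[Proof of Proposition \ref{prop:offset}]
\emph{One function.} Fix $g$ with $g^2\le2$. Integrating out $\xi_i$ and using $e^{-t}\le1-t/2$ on $[0,1]$,
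we get
\[
\E\exp\biggl\{\frac{4\xi_ig(\bx_i)-g(\bx_i)^2}{16}\biggr\}=\E\exp\biggl\{-\frac{g(\bx_i)^2}{32}\biggr\}
\le1-\frac{\|g\|_2^2}{64}\le\exp\biggl(-\frac{\|g\|_2^2}{64}\biggr).
\]
By independence, $\E\exp\{nW(g)/16\}\le1$.

\emph{A finite class.} Let $N=\lceil1/r\rceil\le n$ and $k=\min(2m,N)$. Then $kq^2\le2r$: use $k\le2m$ if
$r=mq^2$, and $k\le2/q$ if $r=q$. Let $U$ be a maximal $n^{-2}$-separated subset of $\Sph^d$. Comparing
volumes gives $|U|\le(1+2n^2)^{d+1}\le n^{3d+3}$. Define
\[
\cH=\biggl\{\frac1N\sum_{j=1}^kp_j\phi_{\bu_j}:\bu_j\in U,\ p_j\in\mathbb{Z},\ \sum_{j=1}^k|p_j|\le N\biggr\},
\]
so that $|\cH|\le\{(2N+1)|U|\}^k\le n^{8dk}$. By Markov's inequality and the union bound, with probability
at least $1-2/n$,
\begin{equation}\label{eq:event}
\max_{G\in\cH}W(G)\le\frac{16\log(n|\cH|)}{n}\le144kq^2\le288r
\qquad\text{and}\qquad\frac1n\sum_{i=1}^n|\xi_i|\le n.
\end{equation}

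\emph{All networks.} Fix data satisfying \eqref{eq:event}. Let $g=\sum_{j=1}^{2m}a_j\phi_{\bw_j}$ with
$\bw_j\in\Sph^d$ and $\sum_j|a_j|\le1$. Moving each $\bw_j$ to a nearest $\bu_j\in U$ gives a network
$\bar g$ with $|g-\bar g|\le\sqrt2/n^2$ and $|g^2-\bar g^2|\le4/n^2$ on $\B^d$. Hence
\[
W(g)\le W(\bar g)+4\sqrt2/n+5/n^2\le W(\bar g)+8r.
\]
Let $G$ be the average of $N$ independent random functions, each equal to $\sgn(a_j)\phi_{\bu_j}$ with
probability $|a_j|$ and to zero with the remaining probability. At most $k$ distinct indices are drawn, so
$G\in\cH$. At each $\bx\in\B^d$, the variable $G(\bx)$ has mean $\bar g(\bx)$ and variance
$v(\bx)\le2/N\le2r$. Taking the expectation over $G$ alone,
\[
288r\ge\E_GW(G)=W(\bar g)+\frac14\int v\,d\mu-\int v\,d\mu_n\ge W(\bar g)-2r.
\]
Thus $W(g)\le298r$.
\end{proof}

\section{Proofs of the prediction bounds}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
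Work on the event of Proposition~\ref{prop:offset}, and take $g^*$ and $A$ from
Proposition~\ref{prop:target}. Put $\Delta=\widehat g-g^*$ and $R=\se+V+\widehat\nu$. Then
$\pm\Delta/R\in\cF(2m,1)$, so $W(\pm\Delta/R)\le300r$. Dropping the population norm and using $R\ge\se$
gives the first inequality below, and averaging over the two signs gives the second:
\begin{align}
\langle\ve,\Delta\rangle_n&\le\tfrac14\|\Delta\|_n^2+75\se rR,\label{eq:noise}\\
\|\Delta\|_2^2&\le4\|\Delta\|_n^2+1200rR^2.\label{eq:transfer}
\end{align}
Comparing the objective \eqref{eq:opt} at $\widehat g$ and at $g^*$ yields
\[
\tfrac12\|\Delta\|_n^2\le\langle\ve,\Delta\rangle_n+\langle f^*-g^*,\Delta\rangle_{\mu_n}
+\lambda(V-\widehat\nu).
\]
The middle term is at most $2A+\|\Delta\|_n^2/8$. Together with \eqref{eq:noise}, this gives
\begin{equation}\label{eq:basic}
\tfrac18\|\Delta\|_n^2\le2A+\lambda(V-\widehat\nu)+75\se rR.
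\end{equation}
The left side is nonnegative, $V-\widehat\nu=\se+2V-R$, and $75\se r\le\lambda/2$. Therefore
\begin{equation}\label{eq:R}
R\le2\se+4V+4A/\lambda.
\end{equation}
By \eqref{eq:transfer}, \eqref{eq:basic}, and $\se\le R$,
\[
\|\widehat g-f^*\|_2^2\le2A+2\|\Delta\|_2^2\le130A+7200rR^2+64\lambda(V-\widehat\nu).
\]
Substituting \eqref{eq:R} and then using $V\le3S$ and $A\le C_dS^2\gamma$ in the first two terms proves
\eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The penalty $\lambda=K\se\min\{q,\max(\gamma,mq^2)\}$ satisfies
\[
K\se r\le\lambda\le K\se(\gamma+r),\qquad\lambda^2\ge\se^2\gamma r.
\]
The last inequality holds because $\gamma m\le1$, so that
$\gamma r\le\gamma mq^2\le\min\{q^2,\max(\gamma,mq^2)^2\}$. Write $B=S^2\gamma+(\se^2+S^2)r$ for the
quantity \eqref{eq:bound}. Theorem~\ref{thm:oracle} now gives
\begin{equation}\label{eq:last}
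\|\widehat g-f^*\|_2^2\le C_d(1+M^2/\se^2)B+64\lambda(V-\widehat\nu).
\end{equation}
Since $\lambda V\le3K\se S(\gamma+r)\le3K(\se S\gamma+B)$, the last assertion of the theorem follows.

To obtain \eqref{eq:main}, put $V_0=V-S^2/\se$. If $\widehat\nu\ge V_0$, then
$\lambda(V-\widehat\nu)\le KS^2(\gamma+r)\le KB$, and we are done. Otherwise $V_0>0$, which forces $S>0$
and so $V_0<V$. In this case $\widehat g\in\cF(\infty,V_0)$. By the definition of $V$, the squared
$L_2(\mu)$-distance $\eta$ from $f^*$ to $\cF(\infty,V_0)$ is positive, and it depends on neither $m$ nor
$n$. Choose $n_0$ so that $64\lambda_1V\le\eta/2$ for all $n\ge n_0$. The last term of \eqref{eq:last} is
then at most $\frac12\|\widehat g-f^*\|_2^2$, and moving it to the left side completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:example}}

\begin{proof}
Take $m=\lceil q^{-d/(d+3)}\rceil$. As $n\to\infty$, we have $\gamma\asymp q$, $mq\to0$, and
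$\lambda\asymp q$. Put $t=\sqrt{mq}$ and $h=\sqrt{\lambda/t}$, both of which tend to zero. Let $\mu$ be
uniform on the points $h\be_1,2h\be_1,3h\be_1$, where $\be_1$ is the first coordinate vector, and let
\[
f^*(\bx)=t\{\sigma(\be_1^T\bx)-4\sigma(\be_1^T\bx-h)+6\sigma(\be_1^T\bx-2h)\}.
\]
Then $S\le11t$, so \eqref{eq:bound} is $O(t^2q+mq^2)=O(t^2q)$. The values of $f^*$ at the three points are
$th$, $-2th$, and $th$, whence $\|f^*\|_2^2=2t^2h^2=2t\lambda\asymp tq$. It remains to show that
$\widehat g=0$ with probability tending to one.

For $\bw\in\Sph^d$, the second difference of $\phi_{\bw}$ over the three points lies in $[0,h]$, so
$|\langle f^*,\phi_{\bw}\rangle_\mu|\le th^2/3=\lambda/3$. Moreover, $\langle y,\phi_{\bw}\rangle_n$ has
mean $\langle f^*,\phi_{\bw}\rangle_\mu$. It is a combination, with coefficients bounded by $\sqrt2$, of the
three averages $n^{-1}\sum_iy_iI(\bx_i=jh\be_1)$, each of which has variance $O(1/n)$. Hence
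\[
\sup_{\bw\in\Sph^d}|\langle y,\phi_{\bw}\rangle_n|\le\lambda/3+O_P(n^{-1/2}).
\]
Since $\lambda\sqrt n\to\infty$, the supremum is less than $\lambda$ with probability tending to one. On
that event,
$J_n(\btheta;\lambda)-J_n(\bzero;\lambda)\ge\lambda\nu(\btheta)-\langle y,g(\cdot;\btheta)\rangle_n>0$
whenever $\nu(\btheta)>0$, so $\widehat g=0$.
\end{proof}

\end{document}
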